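# Oblivious Placement for Hierarchical Coded Caching

Claude

*Autonomous unpublished manuscript*

**Abstract.** With one layer of caches, coded caching is order-optimal even when each cache is filled knowing only its own size. The known order-optimal schemes for hierarchical networks lose this property, since what a user stores depends on the size of the cache above it. We ask whether such coordination is necessary. For large files, and at least as many files as users, we show that it is necessary if the caches are uncoded and unnecessary if they may be coded.

Suppose each cache independently stores random binary combinations of short blocks of the files. On any tree of depth $L$ with any cache sizes, any one link, chosen after the placement, can then operate within a factor $8(L+1)$ of its optimal rate. The factor is $8$, at every depth, if all users have the same total memory on their paths to the server. For two layers, a variant operates all links simultaneously within a constant multiplicative and additive gap. In contrast, every uncoded placement of this oblivious kind has a worst-case gap of $\Omega(\log K)$ for two layers, $\Omega(\sqrt K)$ for three, and $\Omega(K)$ for four or more, where $K$ is the number of users.

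## I. Introduction

Content delivery networks store files at several layers between a server and its users. These caches often belong to different parties and are filled at different times. A phone filled overnight may be attached the next day to a mirror that it has never seen, and that mirror may meanwhile have gained or lost storage.

For a single layer, such uncertainty costs little. Coded caching [2] has a decentralized version [3] in which each user stores a random subset of the bits, without regard to the rest of the system. For equal cache sizes it is within a factor of about two of optimal [4]. It remains order-optimal on trees whose caches are all at the leaves [3, Sec. V-A].

Karamchandani, Niesen, Maddah-Ali and Diggavi [1] added a layer of mirrors and showed that both hops can be approximately optimal at once. Their placement splits the files and the user memories according to two parameters $\alpha^\star,\beta^\star$, which are computed from the mirror size, the user cache size and the number of users per mirror. It is therefore random but coordinated. The improved scheme of Zhang et al. [5] is tuned in the same way. The designs in [6], [7], the second of which uses coded placement, are centralized.

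This raises a question that appears not to have been studied. *Can a hierarchy be order-optimal if every cache is filled knowing nothing about the others?* Two requirements seem to conflict. Caches on the same path should not overlap, so that their memories add. Caches on different paths should overlap, so that multicasting is possible, and the overlap should lie in whatever part of the files their ancestors lack.

We show that uncoded caches cannot meet both requirements obliviously, and that random linear caches can. That random combinations make memories add is familiar (see, e.g., [8]). Our main task is to show that they also retain the multicasting gain, at all layers of a tree together. We do this with a recursive delivery scheme, in which a coded message for a subtree is treated as a file requested by the root of that subtree.

Several ingredients have precedents in single-layer networks. Erasure coding before a decentralized placement was used in [9], [10]. Coded placement also helps when the set of active users is unknown [11], where the possible gain is a constant factor. Indexing subfiles by a product set, and adding subfiles whose indices are each changed in one coordinate, comes from [12]. Our lower bounds start from the successive decoding arguments of [4], [13] and, for uncoded caches, [14], [15].

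Section II gives the model, and Section III recalls two known schemes. Section IV states the results. Section V describes the new schemes, and Section VI proves the theorems. The lower bound and the gap calculations are in the appendices.

## II. Problem Setting

A *network* is a rooted tree of depth $L$. The root $0$ is a server holding $N$ independent uniform files $W_1,\dots,W_N$ of $F$ bits. The $K$ leaves are the users, and the remaining nodes are mirrors. As in [1], we assume $N\ge K$ throughout. Each node $v\ne0$ has a cache of $m_vNF$ bits, with $m_v\in[0,1]$. We set $m_0=0$ and $m(\mathcal T)=\sum_{v\in\mathcal T}m_v$.

We write $p(v)$ for the parent of $v$ and $\ell(v)$ for its layer, that is, its distance from the root. The notation $u\prec v$ means that $u$ is a proper ancestor of $v$. The *deficit* of $v$ is
$$x_v=1-\sum_{u\preceq v}m_u .$$
A network is *balanced* if all users have the same deficit. It is *symmetric* if nodes in the same layer have the same memory and the same number of children. Symmetric networks are balanced, and those with $L=2$ are the networks of [1].

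In the placement phase, each cache stores a possibly randomized function of the files. In the delivery phase, each user requests a file. Every non-leaf node $u$ then broadcasts at most $R_uF$ bits to its children, computed from what it stores and what it has received. We call this broadcast *link $u$*. As usual, the requests and the placement randomness, which is independent of the files, are known to all nodes during delivery.

A rate tuple is *feasible* if, for every request vector, all users recover their files with probability tending to one as $F\to\infty$. Limits of feasible tuples are *achievable*. Let $R_u^\star$ be the infimum of $R_u$ over all achievable tuples. This benchmark allows any placement, designed with full knowledge of the network and for link $u$ alone.

**Definition 1.** A placement rule is *oblivious* if the caches make their random choices independently, and the distribution used by node $v$ depends only on $N$, $F$, $m_v$ and $\ell(v)$. It is *uncoded* if each cache stores the library bits in a set of positions chosen independently of the file contents.

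## III. Preliminaries

Consider one layer of users who store independent, uniformly chosen fractions $p_1\le\dots\le p_K$ of the positions in the files. For each nonempty set $\mathcal U$ of users, the server sends the zero-padded XOR, over $k\in\mathcal U$, of the part of user $k$'s file stored by exactly the users in $\mathcal U\setminus\{k\}$ [3], [16].

The normalized length of this part converges in probability to
$$(1-p_k)\prod_{j\in\mathcal U\setminus\{k\}}p_j\prod_{j\notin\mathcal U}(1-p_j),$$
which is largest for $k=\min\mathcal U$. Summing over $\mathcal U$ gives the rate
$$\sum_{t=1}^K\prod_{j\le t}(1-p_j). \tag{1}$$
If all $p_j$ equal $p$, this is at most $1/p-1$.

Now take two layers, with mirror memory $1-x$ and user memory $b$, where $0<b\le x$. Let the mirrors store the first fraction $1-x$ of every file, and let the users apply the above scheme to the remainder. This is the scheme of [1] with $(\alpha,\beta)=(1-x,0)$, and it gives
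$$R_0^\star\le x\,(x/b-1). \tag{2}$$
The users need to know $x$. If they spread their memory over the entire files, the bound becomes $x(1/b-1)$.

## IV. Main Results

**Theorem 1.** *There is an oblivious placement rule, the same in all layers, with the following property. For every network with $N\ge K$ and every link $u$, some delivery scheme achieves*
$$R_u\le c\,(1+K/N)\,R_u^\star\le 2c\,R_u^\star ,$$
*where $c=4$ if the network is balanced and $c=4(L+1)$ in general.*

There is no additive gap, and the caches need not know which link will be the bottleneck. The theorem does not control the other links. For two layers, all links can be controlled together.

**Theorem 2.** *There is an oblivious placement rule with the following property. For every network with $N\ge K$ whose users all lie in layer two, a single delivery scheme achieves*
$$R_0\le 48R_0^\star+12\qquad\text{and}\qquad R_i\le 12R_i^\star+4\quad\text{for every mirror } i.$$
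*If the mirrors have a common size and the user caches have a common size, the first bound improves to $R_0\le16R_0^\star+4$.*

The approximate absence of tension between the two hops found in [1] thus requires neither symmetry nor coordination. For comparison, the server-link guarantees for symmetric networks are $60R_0^\star+240$ in [1] and $48R_0^\star+192$ in [5]. Our constants rest on a different lower bound, so this comparison concerns the guarantees and not the rates themselves.

Both of our rules use coded caches. This is unavoidable, even if only the server link matters and an additive gap is allowed.

**Theorem 3.** *Fix $L$ and $N=K$. Suppose that an oblivious uncoded placement rule achieves $R_0\le\gamma\,(R_0^\star+1)$ on every symmetric network with $L$ layers and $K$ users, with arbitrary delivery schemes. Then*
$$\gamma\ge\begin{cases}\frac1{32}\log_2K-\frac14,&L=2,\\[2pt] \sqrt{K/8}-\frac12,&L=3,\\[2pt] K/6,&L\ge4.\end{cases}$$

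On these same networks Theorem 1 gives $R_0\le8R_0^\star$. So, among oblivious rules, coding in the placement is worth an unbounded factor already in the model of [1]. Sending all requested files gives $\gamma=K$, so the last bound has the right order.

The results are asymptotic in $F$, and our delivery scheme needs a file size exponential in the number of caches. We do not know whether the dependence on $L$ is necessary for unbalanced networks.

## V. Caching Schemes

### A. Placement

Let $n=\lfloor\log_2\log_2F\rfloor$, and cut the files into blocks of $n$ bits. For each block position, cache $v$ draws $\lfloor m_vn\rfloor$ independent uniform vectors from $\mathbb F_2^n$. It stores their inner products with that block of every file. This rule is oblivious and meets the memory constraint.

The rest of the construction takes place during delivery, when the network is known. We say that cache $v$ has $\lfloor m_vn\rfloor$ *rows*. The *type* of a block position is the list $\omega=(\omega_r)_r$ of the vectors drawn there, where $r$ ranges over the rows of all caches. Types are independent and uniform on a set $\Omega$ of size $2^{O(n^2)}=F^{o(1)}$.

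By Chebyshev's inequality and a union bound, with probability tending to one every type occurs at least
$$B=\left\lfloor\frac{(1-1/n)F}{n|\Omega|}\right\rfloor$$
times. In that event we form $B$ disjoint groups of positions, each containing every type once. Each file then consists of $B$ *packets*, which are functions $Y:\Omega\to\mathbb F_2^n$, and $o(F)$ other bits, which are sent uncoded if requested.

A *coordinate* $Y_j:\Omega\to\mathbb F_2$ of a packet has $|\Omega|$ bits. Hence $nB$ coordinates cost rate at most one. Both $n$ and $B$ tend to infinity with $F$.

### B. Two Properties of Packets

The *view* of a packet $Y$ from row $r$ is the function
$$(\mathsf P_rY)(\omega)=\langle\omega_r,Y(\omega)\rangle .$$
Each cache holds the views of all file packets from its rows.

*Memories on a path add.* Let $n_v$ be the number of rows on the path from the root to $v$, including $v$. Put
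$$q_v=[n-n_v]^+=n[x_v]^++O(1).$$
Suppose that the views of $Y$ from these rows are known, together with $Y_1,\dots,Y_{q_v}$. For each $\omega$, this leaves $n_v$ linear equations in $n-q_v\le n_v$ unknowns.

As $\omega$ ranges over $\Omega$, the matrix of this system is uniform. Its kernel contains on average $(2^{n-q_v}-1)2^{-n_v}<1$ nonzero vectors, so the average dimension of the kernel is below one. Thus at most $|\Omega|$ further bits of $Y$ determine all of $Y$. We call these the *completion bits* of $Y$ at $v$.

*A shift reveals a coordinate to one row.* Let $e_{r,j}\in\Omega$ have a single one, in entry $j$ of row $r$. For any function $f$ on $\Omega$, put $(\mathsf S_{r,j}f)(\omega)=f(\omega+e_{r,j})$. Then
$$\mathsf P_r\mathsf S_{r',j}Y=\begin{cases}\mathsf S_{r',j}\mathsf P_rY,&r'\ne r,\\ \mathsf S_{r,j}\mathsf P_rY+\mathsf S_{r,j}Y_j,&r'=r.\end{cases}\tag{3}$$
Indeed, the shift leaves $\omega_r$ unchanged in the first case and flips its $j$th entry in the second.

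**Example 1.** Two users have rows $r$ and $r'$ and want the file packets $Y$ and $Y'$. The server sends $X=\mathsf S_{r,j}Y+\mathsf S_{r',j}Y'$. The first user computes
$$\mathsf P_rX=\mathsf S_{r,j}Y_j+\mathsf S_{r,j}\mathsf P_rY+\mathsf S_{r',j}\mathsf P_rY'.$$
It has the last two terms in its cache, so it learns $Y_j$. The second user learns $Y'_j$ in the same way.

Moreover, any row other than $r,r'$ can compute its view of $X$ without receiving anything. To the rest of the network, $X$ behaves like one more cached file. It can therefore itself be delivered by the same method, using caches higher in the tree.

### C. Delivery over the Server Link

Let $\mathcal A=\{v:x_v>0\}$. A *trunk* is a subset of $\mathcal A$ that contains the root and all ancestors of its members. For a trunk $\mathcal T$ and $v\in\mathcal T$, define
$$G_v(\mathcal T)=x_v-m(\{w\in\mathcal T:w\succ v\}).$$
In sums, the letter $k$ ranges over users only.

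**Proposition 1.** *For any nonnegative numbers $(\lambda_v)_{v\in\mathcal A}$, the placement of Section V-A achieves, with linear delivery, the server rate*
$$R(\lambda)=\max_{\text{trunks }\mathcal T}\Big[\sum_{k\in\mathcal T}x_k+\sum_{v\in\mathcal T}\lambda_vG_v(\mathcal T)\Big].\tag{4}$$

*Proof.* Let every mirror forward all that it has. Each node then knows the server's message and the caches on its path. A user $k\notin\mathcal A$ has $q_k=O(1)$. The server sends it the first $q_k$ coordinates and the completion bits of each requested packet, at rate $O(1/n)$. From now on we consider only nodes in $\mathcal A$.

*Matching.* Assign to each user the $B$ packets of its requested file. Also assign to each node $v$ a collection of $\lceil\lambda_vB\rceil$ *auxiliary packets*, whose values are defined below. Introduce two kinds of objects:

- A *need at $w$* is a pair $(Y,j)$, where $Y$ is assigned to $w$ and $1\le j\le q_w$.
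- A *slot at $v$* is a pair $(X,r)$, where $r$ is a row of $v$ and $X$ is an auxiliary packet assigned to a proper ancestor of $v$.

A slot at $v$ may be matched to a need at $w$ if $v\preceq w$. Fix a maximum matching.

For a nonempty set of needs, let $\mathcal T$ be the smallest trunk containing their locations. The neighbors of this set are exactly the slots in $\mathcal T$. The numbers of needs and of slots in $\mathcal T$ are, respectively,
$$nB\Big(\sum_{k\in\mathcal T}x_k+\sum_{v\in\mathcal T}\lambda_vx_v+o(1)\Big)\quad\text{and}\quad nB\Big(\sum_{v\in\mathcal T}\lambda_v\big(x_v-G_v(\mathcal T)\big)+o(1)\Big).$$
Also $R(\lambda)\ge\lambda_0\ge0$. By the deficiency form of Hall's theorem, at most $nB(R(\lambda)+o(1))$ needs are unmatched.

*Encoding.* Define each auxiliary packet by
$$X=\sum_{(X,r)\text{ matched to }(Y,j)}\mathsf S_{r,j}Y,\tag{5}$$
where an empty sum is zero. Every $Y$ on the right is assigned to a proper descendant of the node of $X$. Thus (5) defines the packets recursively from the leaves upward.

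The server sends $Y_j$ for every unmatched need $(Y,j)$. It also sends the completion bits of every assigned packet at its node. There are $O(B)$ assigned packets, so the total rate is at most $R(\lambda)+o(1)$.

*Claim 1. If $X$ is assigned to $u$, and $r$ is a row of a node that is not a proper descendant of $u$, then that node can compute $\mathsf P_rX$ from its own cache.*

For file packets this holds by the placement. For auxiliary packets we use induction from the leaves. All shifts in (5) belong to rows strictly below $u$, so they commute with $\mathsf P_r$ by (3). Each $Y$ in (5) is assigned to some $w\succ u$. Row $r$ is not strictly below $w$, so $\mathsf P_rY$ is computable by induction.

*Claim 2. Every node $w$ can recover all packets assigned to it.*

We use induction from the root. Node $w$ has all the information of its ancestors, so it knows the packets assigned to its proper ancestors. Let $Y$ be assigned to $w$. By Claim 1, node $w$ knows the views of $Y$ from all rows on its path. It has also received the completion bits and the unmatched coordinates. It remains to find $Y_j$ when $(Y,j)$ is matched, say to a slot $(X,r)$ at $v\preceq w$.

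The packet $X$ is assigned to a proper ancestor of $v$, so $w$ knows it. Exactly one term of (5) uses row $r$. Hence (3) gives
$$\mathsf P_rX=\mathsf S_{r,j}Y_j+\sum_{(X,r')\text{ matched to }(Y',j')}\mathsf S_{r',j'}\mathsf P_rY'.$$
If $Y'$ is assigned to a proper ancestor of $v$, then $w$ knows all of $Y'$. Otherwise, Claim 1 shows that $\mathsf P_rY'$ is computable from the cache of $v$. So $w$ can remove the sum and undo the shift to obtain $Y_j$.

Applying Claim 2 to the users completes the proof. ∎

It is convenient to put $\sigma_v=\sum_{u\preceq v}\lambda_u$. Exchanging the order of summation gives
$$\begin{aligned}\sum_{v\in\mathcal T}\lambda_vG_v(\mathcal T)&=\lambda_0+\sum_{v\in\mathcal T\setminus\{0\}}\big(\lambda_vx_v-\sigma_{p(v)}m_v\big)\\&=\sigma_0+\sum_{v\in\mathcal T\setminus\{0\}}\big(\sigma_vx_v-\sigma_{p(v)}x_{p(v)}\big).\end{aligned}\tag{6}$$

**Example 2.** In the setting of (2), with $b<x$, take $\sigma_0=x(x/b-1)$ and $\sigma_v=x/b-1$ at all other nodes. In (6) each mirror contributes zero. Each user contributes $-(x-b)$, which cancels its deficit in (4). Thus $R(\lambda)=x(x/b-1)$. The rate in (2) is attained although the users did not know $x$.

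### D. Serving Both Hops

Now let all users lie in layer two. Cut the files into $\lfloor\sqrt F\rfloor$ *segments* of $\lfloor\sqrt F\rfloor$ bits. The $O(\sqrt F)$ remaining bits are sent uncoded if requested.

Within each segment, apply the placement of Section V-A, with the full memory at mirrors and half the memory at users. With its other half, user $k$ chooses uniformly a fraction $m_k/2$ of the segment positions, rounded down, and stores these segments of all files. This rule is oblivious.

**Proposition 2.** *Let $R'(\lambda)$ denote (4) for the network with all user memories halved. Number the users of each mirror in increasing order of memory. Then the above placement simultaneously achieves*
$$R_0=R'(\lambda)\qquad\text{and}\qquad R_i=\sum_t\prod_{j\le t}(1-m_j/2),\tag{7}$$
*where $t$ and $j$ range over the users of mirror $i$.*

*Proof.* The server applies Proposition 1 to each segment separately. In segments where some type occurs too rarely, it sends the requested bits uncoded. By Markov's inequality, these segments form a vanishing fraction with probability tending to one. This gives $R_0$.

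Fix the placement randomness. In each segment $g$ the code is linear and makes no errors, so it has linear decoders. Segment $g$ of the file requested by user $k$ can therefore be written as
$$y_{k,g}+z_{k,g},$$
where both strings have the length of a segment. Here $z_{k,g}$ is computed from the user's cache. The string $y_{k,g}$ is computed from the parts of the server's message and of the mirror's cache that concern segment $g$.

The mirror can compute $y_{k,g}$. So can any user that stores segment $g$ of all files, since $y_{k,g}$ depends on no other part of the library. The strings $y_k=(y_{k,g})_g$ thus behave as files held by the mirror, of which user $j$ has stored an independent random fraction $m_j/2$. The mirror delivers them at the rate (1), and user $k$ adds $z_{k,g}$. ∎

## VI. Proofs of the Main Results

For a sequence $k_1,\dots,k_s$ of distinct users, let $\mathcal T_t$ be the union of the paths from the root to $k_1,\dots,k_t$. Define
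$$\Lambda=\max_{s,\;k_1,\dots,k_s}\ \sum_{t=1}^s\big[1-m(\mathcal T_t)\big]^+ .\tag{8}$$

### A. Proof of Theorem 1

Appendix A proves the lower bound
$$\Lambda\le(1+K/N)R_0^\star .\tag{9}$$
Appendix B constructs weights $\lambda$ with
$$R(\lambda)\le c\,\Lambda,\tag{10}$$
where $c$ is as in the theorem. With Proposition 1, this settles the case $u=0$.

For any other link $u$, consider the subtree rooted at $u$ as a network with server $u$. Its depth is at most $L$, and it is balanced if the original network is. Its users decode from the message of $u$ and the caches strictly below $u$, so (9) holds for this subtree with $R_u^\star$ in place of $R_0^\star$. The encoder of Proposition 1 uses only the requested files, and the upstream links can send these to $u$. ∎

### B. Proof of Theorem 2

Let $\Lambda'$ be the quantity (8) for the network with halved user memories. Let $\Lambda_i$ be the quantity (8) for the one-layer network formed by mirror $i$ and its users, with their full memories. Appendix C shows that
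$$\Lambda'\le2\Lambda+1\qquad\text{and}\qquad\sum_t\prod_{j\le t}(1-m_j/2)\le6\Lambda_i+4.\tag{11}$$
By Proposition 2 and (9)–(11), we can simultaneously achieve
$$R_0\le c\Lambda'\le c\,(4R_0^\star+1)\qquad\text{and}\qquad R_i\le12R_i^\star+4.$$
In general $c=12$. If the sizes are equal within each layer, the halved network is balanced and $c=4$. ∎

### C. Proof of Theorem 3

We use networks in which the users' paths share a common *stem* and then split into $K$ disjoint *branches*. We let $F$ run through powers of two. For a library bit $a$, let $\kappa_a$ be the number of branches that store it.

Apply inequality (14) of Appendix A to all $K$ users, with distinct requests. For uncoded caches, $h_t$ is the expected fraction of the $t$th requested file that is stored nowhere in $\mathcal T_t$. As in [14], [15], average over the requests and over the order of the users. The mean number of branches preceding the first one that stores $a$ is $\phi(\kappa_a)$, where $\phi(\kappa)=(K-\kappa)/(\kappa+1)$. Hence
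$$R_0+o(1)\ge\frac1{NF}\,\mathbb E\sum_{a\text{ not stored in the stem}}\phi(\kappa_a).\tag{12}$$

On $[0,K]$ the function $\phi$ is nonnegative, decreasing and convex. Let $D$ be a random set containing a fraction $y$ of the library bits, and put $\tau(D)=\frac1{NF}\mathbb E\sum_{a\in D}\kappa_a$. Jensen's inequality gives
$$\frac1{NF}\,\mathbb E\sum_{a\in D}\phi(\kappa_a)\ge\frac{Ky^2}{\tau(D)+y}-y.\tag{13}$$

*Two layers.* Take one mirror of memory $1-x$ and $K$ users of memory $1/K$. Let $x=2^{-i}$ for an integer $0\le i\le\frac12\log_2K$, so that $Kx^2\ge1$. By (2), $R_0^\star\le Kx^2$. The rule therefore achieves $R_0\le2\gamma Kx^2$.

The distribution of the user caches does not depend on $i$. Rank the bits by decreasing $\kappa_a$, and let $D_i$ consist of the bits whose rank divided by $NF$ lies in $(x/2,x]$. The mirror misses at least a fraction $x$ of the bits, and the sum in (12) is smallest when it misses exactly the top-ranked fraction $x$. That sum is therefore at least the sum over $D_i$.

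Apply (13) with $y=x/2\le Kx^2/2$ to obtain
$$\tau(D_i)+2^{-i-1}\ge\frac1{8\gamma+2}-o(1).$$
The sets $D_i$ are disjoint and the total user memory is one, so the left-hand sides sum to at most $2$. There are at least $\frac12\log_2K$ values of $i$. Hence $\frac12\log_2K\le16\gamma+4$.

*Three layers.* First take two mirrors in series, each of memory $1/2$, followed by $K$ users without memory. Here $R_0^\star=0$. If $\varepsilon$ is the expected fraction of bits stored in neither mirror, then (12) gives $K\varepsilon\le\gamma+o(1)$.

Let $D$ be a sample of this layer-one cache, padded if necessary to exactly half the library. An independent layer-two cache of memory $1/2$ covers, together with $D$, an expected fraction at least $1-\varepsilon$. Its expected overlap with $D$ is therefore at most $\varepsilon$.

Next take one layer-one mirror without memory, and $K$ layer-two mirrors of memory $1/2$, each serving one user without memory. By (1), $R_0^\star\le1$, so the rule achieves $R_0\le2\gamma$. Draw $D$ as above, independently of these caches. By obliviousness, $\tau(D)\le K\varepsilon$. The stem stores nothing, so (12) and (13) give
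$$2\gamma+\tfrac12\ge\frac{K}{4(\gamma+\frac12)}.$$
It follows that $(\gamma+\frac12)^2\ge K/8$.

*Four or more layers.* Take $L-1$ mirrors in series, followed by $K$ users. Give memory $1/2$ to two of the first three mirrors, and no memory to any other node. Each of these three networks has $R_0^\star=0$.

Sample one cache of memory $1/2$ for each of the first three layers. A bit stored in $j$ of the samples is missed by $\binom{3-j}{2}\ge2-j$ of the three pairs. The average of $j$ over the bits is at most $3/2$. Adding (12) over the three networks gives $3\gamma\ge K/2$. ∎

## Appendix A: Lower Bound

Fix a feasible scheme with server rate $R_0$, and distinct users $k_1,\dots,k_s$ with requests $d_1,\dots,d_s$. All entropies are conditioned on the placement randomness. Let $X$ be the server's message, and let $Z_t$ be the contents of the caches in $\mathcal T_t$. Put
$$V_t=(W_{d_1},\dots,W_{d_t}),\qquad h_t=H(W_{d_t}\mid Z_t,V_{t-1})/F.$$

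User $k_t$ decodes from a function of $(X,Z_t)$. By Fano's inequality,
$$H(X\mid Z_t,V_{t-1})\ge h_tF-o(F)+H(X\mid Z_t,V_t).$$
Since $Z_{t+1}$ includes $Z_t$, these inequalities telescope, as in [4], [13], to
$$\sum_{t=1}^sh_t\le R_0+o(1).\tag{14}$$
There are finitely many request vectors, so the error term is uniform over them.

Now choose $d_1,d_2,\dots$ in turn, each to maximize the corresponding $h_t$. Then
$$NFh_t\ge H(W_1,\dots,W_N\mid Z_t,V_{t-1})=NF-H(Z_t,V_{t-1}).$$
The chain rule in the order $Z_1,W_{d_1},Z_2,W_{d_2},\dots,Z_t$ gives
$$H(Z_t,V_{t-1})\le m(\mathcal T_t)NF+F\sum_{j<t}h_j .$$
Using (14) and $h_t\ge0$, we obtain
$$h_t\ge[1-m(\mathcal T_t)]^+-R_0/N-o(1).$$
Sum over $t\le s\le K$ and apply (14) once more. This proves (9).

## Appendix B: Gap on the Server Link

For a set $\mathcal U$ of users, let $\mathcal T(\mathcal U)$ be the union of their paths from the root.

**Lemma 1.** *If $\mathcal U$ is nonempty and $0\le x_k\le\xi$ for all $k\in\mathcal U$, then*
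$$\sum_{k\in\mathcal U}x_k^2\le2\Lambda\,\big(m(\mathcal T(\mathcal U))-1+2\xi\big).$$

*Proof.* List $\mathcal U$ in depth-first order as $k_1,\dots,k_s$, and put $\mu_t=m(\mathcal T_t)$. Then $\pi_t=\mu_t-1+x_{k_t}$ is the memory in $\mathcal T_t$ that lies off the path to $k_t$.

The users below any node are consecutive in the list. It follows that $\pi_t$ is nondecreasing, and that the paths to $k_i,\dots,k_t$ hold total memory $\mu_t-\pi_i$.

Given a real $z\le\pi_s$, let $i$ be the first index with $\pi_i\ge z$. Using the sequence $k_i,\dots,k_s$ in (8) gives
$$\Lambda\ge\sum_{t\ge i}[1-\mu_t+\pi_i]^+\ge\sum_{t=1}^s\mathbf 1\{z\le\pi_t\}\,[1-\mu_t+z]^+ .$$
As a function of $z$, the $t$th term is supported on $[\mu_t-1,\pi_t]$ and has integral $x_{k_t}^2/2$. All these intervals lie in $[-x_{k_1},\pi_s]$, whose length is at most $\mu_s-1+2\xi$. Integrating over this interval proves the lemma. ∎

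### Case I: Balanced networks

Let $\delta$ be the common deficit of the users. If $\delta\le0$, then $\lambda=0$ gives $R(\lambda)=0$. Otherwise set
$$h=\min\{1,2\delta\},\qquad\sigma_v=\frac{2\Lambda}{\delta}\cdot\frac{h}{\max\{x_v,h\}}.$$
These values do not decrease along any path from the root, so they define nonnegative weights $\lambda$.

Let $\tilde m_0=0$ and $\tilde m_v=\min\{x_{p(v)},h\}-\min\{x_v,h\}\ge0$. Since $\sigma_vx_v=(2\Lambda/\delta)\min\{x_v,h\}$, equation (6) gives, for every trunk $\mathcal T$,
$$\sum_{v\in\mathcal T}\lambda_vG_v(\mathcal T)=\frac{2\Lambda}\delta\big(h-\tilde m(\mathcal T)\big).\tag{15}$$

Group the users of $\mathcal T$ by the first node on their path whose deficit is at most $h$. Each group $\mathcal U$ satisfies $\tilde m(\mathcal T(\mathcal U))=m(\mathcal T(\mathcal U))-1+h$. Lemma 1 with $\xi=\delta$ then gives
$$|\mathcal U|\,\delta\le\frac{2\Lambda}\delta\big(\tilde m(\mathcal T(\mathcal U))+2\delta-h\big).$$
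A node shared by the paths of two groups has deficit above $h$, and so has $\tilde m_v=0$. The term $2\delta-h\ge0$ vanishes unless $h=1$, in which case there is at most one group. Summing over the groups therefore yields
$$\sum_{k\in\mathcal T}x_k\le\frac{2\Lambda}\delta\big(\tilde m(\mathcal T)+2\delta-h\big).$$
Adding (15) shows that $R(\lambda)\le4\Lambda$.

### Case II: Arbitrary networks

Put $\eta_0=1$, and $\eta_v=1/x_v-1/x_{p(v)}\ge0$ for the other nodes of $\mathcal A$. Then $\sum_{u\preceq v}\eta_u=1/x_v$. For $v\ne0$, write $\theta_v=\eta_vx_v=m_v/x_{p(v)}$. Choose
$$\lambda_v=2\Lambda\eta_v+4\Lambda\big(L-\ell(v)\big)\eta_v .$$

Fix a trunk $\mathcal T$ and a node $v\in\mathcal T$. The users of $\mathcal T$ at or below $v$ have deficits at most $x_v$, and their paths hold memory at most $1-G_v(\mathcal T)$. Lemma 1 gives
$$\sum_{k\in\mathcal T,\;k\succeq v}x_k^2\le2\Lambda\big(2x_v-G_v(\mathcal T)\big).$$
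This also holds if there are no such users, because $G_v(\mathcal T)\le x_v$. Multiply by $\eta_v$ and sum over $v\in\mathcal T$ to get
$$\sum_{k\in\mathcal T}x_k+2\Lambda\sum_{v\in\mathcal T}\eta_vG_v(\mathcal T)\le4\Lambda\Big(1+\sum_{v\in\mathcal T\setminus\{0\}}\theta_v\Big).\tag{16}$$

For $v\ne0$ we have
$$\sum_{u\prec v}(L-\ell(u))\eta_u\ge\frac{L-\ell(v)+1}{x_{p(v)}}.$$
Applying the first line of (6) to the weights $(L-\ell(v))\eta_v$ thus gives
$$\sum_{v\in\mathcal T}\big(L-\ell(v)\big)\eta_vG_v(\mathcal T)\le L-\sum_{v\in\mathcal T\setminus\{0\}}\theta_v .\tag{17}$$
Adding $4\Lambda$ times (17) to (16) shows that $R(\lambda)\le4(L+1)\Lambda$. This completes the proof of (10).

## Appendix C: Gaps for the Two-Layer Scheme

*First inequality of (11).* Assume $\Lambda'>0$, and take a sequence $k_1,\dots,k_s$ attaining $\Lambda'$ with all terms positive. Positivity of the last term implies $\sum_tm_{k_t}/2<1$.

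Distribute the users, in order, between two subsequences. Each user joins the subsequence whose users so far have the smaller total memory. Just after $k_t$ joins, the users in its subsequence have total memory at most
$$\tfrac12\sum_{j\le t}m_{k_j}+\tfrac12m_{k_t},$$
and their mirrors are among those of $k_1,\dots,k_t$. So the term of $k_t$ in (8), computed for its subsequence with the full memories, is at least its term in $\Lambda'$ minus $m_{k_t}/2$. Summing over both subsequences gives $2\Lambda\ge\Lambda'-1$.

*Second inequality of (11).* Let $\mu_t$ be the total memory of the first $t$ users of mirror $i$. Lemma 1, applied to the one-layer network with $\xi=1$, gives
$$t-2\mu_t\le\sum_{j\le t}(1-m_j)^2\le2\Lambda_i(\mu_t+1).$$
Hence $\nu(z)=|\{t\ge1:\mu_t\le z\}|$ is at most $2\Lambda_i+2(\Lambda_i+1)z$ for all $z\ge0$. Therefore
$$\sum_t\prod_{j\le t}(1-m_j/2)\le\sum_te^{-\mu_t/2}=\int_0^\infty\nu(z)\,\tfrac12e^{-z/2}\,dz\le6\Lambda_i+4 .$$
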